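\documentclass[12pt]{article}

\usepackage{amsmath,amssymb}
\usepackage{times}
\usepackage[letterpaper, margin=1.2in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{procedure}{Procedure}
\def\qed{\rule{2mm}{2mm}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}

\begin{document}

\title{Control of Directional Errors in Fixed Sequence Testing without Dependence Assumptions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The conventional fixed sequence procedure tests two-sided hypotheses in a prespecified order, each at level $\alpha$, and stops at the first acceptance. When every rejection carries a claim about a sign, the relevant error rate is the mixed directional familywise error rate (mdFWER). Grandhi, Guo and Romano proved that the procedure controls it under independence or certain kinds of positive dependence, and for arbitrary dependence they halved the level at each step. We show that for sign tests and $t$-tests computed on a common sample, neither the dependence assumptions nor the halving is needed. With sign tests, the mdFWER is at most $\alpha$ at every sample size, whatever the joint distribution of the variables. With $t$-tests, the same holds for normal data with any unknown covariance matrix, and for all left-spherical errors. Our main result drops the model for the $t$-tests as well. Under a Lindeberg condition on the marginal distributions alone, the mdFWER is asymptotically at most $\alpha$, with no restriction on the dependence or on the number of hypotheses. This is true exactly when $\alpha\le 2\Phi(-1)\approx 0.3173$; at every larger level the mdFWER can tend to one.
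\end{abstract}

\section{Introduction}

An investigator who rejects $\theta=0$ will nearly always go on to report the sign of $\theta$. Reporting the wrong sign of a nonzero parameter is called a type 3, or directional, error. For a family of hypotheses, the mixed directional familywise error rate (mdFWER) is the probability that some true null is rejected or some sign is reported wrongly. Control of the ordinary familywise error rate does not imply control of the mdFWER. Shaffer (1980) showed this for Holm's procedure, and gave conditions for control when the test statistics are independent. Finner (1999), Guo and Romano (2015) and Heller and Solari (2024) treat many other procedures, under independence or under special forms of dependence.

Our subject is the fixed sequence procedure (Maurer, Hothorn and Lehmacher, 1995), which is often applied to the ranked endpoints of a clinical trial. The closest earlier work is Grandhi, Guo and Romano (2019), referred to below as GGR. Their Theorem 1 says that, for arbitrarily dependent statistics, the mdFWER is controlled if the $j$th hypothesis is tested at level $\alpha/2^{j-1}$, and that no one of these constants can be raised. Their Theorems 2--4 allow the level $\alpha$ at every step, provided that the marginal distributions have monotone likelihood ratio and that one of the following holds:
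\begin{itemize}
\item[(a)] the statistics are independent;
\item[(b)] the sign-adjusted false null statistics are positively regression dependent, and the first true null statistic is independent of its predecessors;
\item[(c)] the same positive dependence holds, and the first true null statistic satisfies a conditional positive dependence assumption and a multivariate likelihood ratio assumption.
\end{itemize}
They also cover two jointly normal statistics with any correlation. Conditions (b) and (c) involve the unknown signs and the unknown dependence, so they are hard to check in applications.

The example behind the constants $\alpha/2^{j-1}$ couples the test statistics directly. In a study with several endpoints, however, the statistics are computed from the same independent subjects. We show that this structure can replace every dependence assumption for two standard tests. For sign tests, the conventional procedure controls the mdFWER in finite samples under any joint distribution (Theorem \ref{thm:sign}). For $t$-tests, each with its own variance estimate, it does so under normal or left-spherical errors (Theorem \ref{thm:sphere}). For $t$-tests without a model, it does so asymptotically as soon as the individual sample means obey the central limit theorem uniformly (Theorem \ref{thm:main}).

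The last result holds however fast the number $n$ of hypotheses grows with the sample size $N$. By comparison, Fan, Hall and Yao (2007) justify Student calibration of simultaneous $t$-tests when $\log n=o(N^{1/3})$, under stronger moment conditions. For unrestricted $n$ the vector of test statistics need not be close to any normal vector, and most of our work goes into overcoming this.

We use the following setting. The data form an $N\times n$ matrix $X=(X_{ij})$ with $N\ge2$. Rows are subjects and columns are variables. Column $j$ has a parameter $\theta_j$, and we test
\[
H_j:\theta_j=0\quad\text{vs.}\quad H_j':\theta_j\ne0,\qquad j=1,\ldots,n.
\]
The test of $H_j$ uses column $j$ only and returns $D_j\in\{-1,0,1\}$, where $0$ means acceptance and $\pm1$ means rejection with that sign. The procedure studied is Procedure 2 of GGR.

\begin{procedure}[\textbf{Directional fixed sequence procedure}]\label{proc}
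For $j=1,\ldots,n$ in turn:
\begin{itemize}
\item if $D_j\neq0$, reject $H_j$, declare that $\theta_j$ has the sign of $D_j$, and continue;
\item if $D_j=0$, accept $H_j,\ldots,H_n$ and stop.
\end{itemize}
\end{procedure}

Section 2 deals with sign tests and Section 3 with $t$-tests under spherical errors. Section 4 contains the result for general distributions and the examples that delimit it. Section 5 concludes, and Section 6 gives all the proofs. We write $\Phi$ for the standard normal distribution function.

\section{The mdFWER Control for Sign Tests}

We begin with a reduction used throughout. Define the disjoint events
\[
\cE_j=\{D_1=\cdots=D_{j-1}=1,\ D_j=-1\},\qquad j=1,\ldots,n.
\]
Let $\cE$ be their union, and on $\cE$ let $J$ be the index for which $\cE_J$ occurs. In each model of this paper, negating column $j$ negates both $\theta_j$ and $D_j$. Each model is also preserved when a column is negated or deleted, or when the negative of a column is appended.

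\begin{lemma}\label{lem:reduce}
For every distribution in such a model, the mdFWER of Procedure \ref{proc} equals $\Pr(\cE)$ under a distribution that is obtained by these operations and has $\theta_j\ge0$ for all $j$.
\end{lemma}

To bound $\Pr(\cE)$ in finite samples, we construct disjoint events $\cF_j$ such that
\begin{equation}\label{eq:pack}
\Pr(\cE_j)\le\alpha\Pr(\cF_j),
\end{equation}
and sum over $j$. This is a packing argument in the spirit of the sphere-packing bound for codes. For one hypothesis, (\ref{eq:pack}) corresponds to validity of a test conditionally on the observed sign, on which Heller and Solari (2024) base their methods.

\begin{assumption}[\textbf{Random sample}]\label{as:sign}
The rows of $X$ are independent and identically distributed, $\Pr(X_{1j}=0)=0$, and $\theta_j=\Pr(X_{1j}>0)-1/2$.
\end{assumption}

Let $C_j$ be the number of positive entries in column $j$, and fix an integer $0\le k<(N-1)/2$. The sign test sets $D_j=-1$ if $C_j\le k$, $D_j=1$ if $C_j\ge N-k$, and $D_j=0$ otherwise. Its size is
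\[
\alpha_k=2\Pr\{\mathrm{Bin}(N,1/2)\le k\}.
\]

\begin{theorem}\label{thm:sign}
Under Assumption \ref{as:sign}, Procedure \ref{proc} with sign tests satisfies $\mathrm{mdFWER}\le\alpha_k$ for all $N$ and $n$ and every distribution of the rows. Equality holds when $H_1$ is true.
\end{theorem}

\begin{remark}\rm
Zero entries can be handled by giving them independent random signs. The theorem then applies to every distribution on $\mathbb{R}^n$, with $2\theta_j=\Pr(X_{1j}>0)-\Pr(X_{1j}<0)$.
\end{remark}

\begin{remark}\rm
Take $N=20$ and $\alpha=0.05$. Since $\alpha_5\approx0.041$, Theorem \ref{thm:sign} permits a rejection at any step when 15 of the 20 signs agree. With the levels $\alpha/2^{j-1}$, the fifth hypothesis requires 17 agreeing signs, and the sixteenth can never be rejected.
\end{remark}

\section{The mdFWER Control for $t$-Tests Under Spherical Errors}

Let $\bar X_j$ and $s_j^2$ be the sample mean and the unbiased sample variance of column $j$. Let $t_N$ be the $1-\alpha/2$ quantile of Student's distribution with $N-1$ degrees of freedom. The level $\alpha$ $t$-test sets
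\begin{equation}\label{eq:t}
D_j=1\ \text{ if }\sqrt N\,\bar X_j>t_Ns_j,\qquad D_j=-1\ \text{ if }\sqrt N\,\bar X_j<-t_Ns_j,
\end{equation}
and $D_j=0$ otherwise. The denominators $s_j$ differ between columns and are dependent. Thus, even for normal data, the statistics are not jointly normal, and they do not follow the usual multivariate $t$ distribution with a common denominator.

\begin{assumption}[\textbf{Left-spherical errors}]\label{as:sphere}
$X_{ij}=\theta_j+\Xi_{ij}$, where $\Gamma\Xi$ has the same distribution as $\Xi$ for every orthogonal $N\times N$ matrix $\Gamma$, and each column of $\Xi$ is nonzero with probability one.
\end{assumption}

This holds for independent $N_n(\theta,\Sigma)$ rows, where $\Sigma$ is any covariance matrix with positive diagonal. It also holds for all mixtures of such data matrices over $\Sigma$, including those without moments.

The proof uses the standard device of rotating a left-spherical matrix at random (see Dawid, 1977, for these distributions). This turns the problem into one about caps on a sphere, and (\ref{eq:pack}) then follows from a one-dimensional inequality.

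\begin{lemma}\label{lem:line}
Let $W$ have a log-concave density and distribution function $G$. Let $\gamma>0$ and $G(b)>0$. If Borel sets $A$ and $B$ satisfy $A\subset(-\infty,b]$ and $A+[0,\gamma]\subset B$, then
\[
\Pr(W\in A)\le\frac{G(b)}{G(b+\gamma)}\Pr(W\in B).
\]
\end{lemma}

\begin{theorem}\label{thm:sphere}
Under Assumption \ref{as:sphere}, Procedure \ref{proc} with the $t$-tests (\ref{eq:t}) satisfies $\mathrm{mdFWER}\le\alpha$ for all $N\ge2$, all $n$ and all $\alpha\in(0,1)$. Equality holds when $H_1$ is true.
\end{theorem}

\begin{remark}\rm
The theorem extends to a multivariate linear model with left-spherical errors and $\nu\ge1$ residual degrees of freedom, when the same estimable contrast is tested for each response. Let $e$ be the unit vector proportional to the coefficients of the least squares estimator of the contrast. Project each column onto the span of $e$ and the residual space. This gives the form (\ref{eq:canon}) in dimension $\nu+1$, which is all the proof uses. Pooled two-sample $t$-tests and covariate-adjusted comparisons on several endpoints are therefore covered.
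\end{remark}

\section{Extension to General Distributions}

We now keep the $t$-tests and drop the model. The number of hypotheses and the distribution of the rows may depend on $N$ in any way, though our notation suppresses this.

\begin{assumption}[\textbf{Marginal Lindeberg condition}]\label{as:lind}
For each $N$, the rows of $X$ are independent and identically distributed, and $X_{1j}$ has mean $\theta_j$ and variance $\sigma_j^2\in(0,\infty)$. For every $\epsilon>0$, as $N\to\infty$,
\[
L_N(\epsilon)=\max_{1\le j\le n}\E\left[\frac{(X_{1j}-\theta_j)^2}{\sigma_j^2}\,
1\left\{|X_{1j}-\theta_j|>\epsilon\sigma_j\sqrt N\right\}\right]\longrightarrow0 .
\]
\end{assumption}

The maximum is outside the expectation, so the assumption says nothing about the dependence between columns or about their number. By the Lindeberg--Feller theorem, it holds exactly when $\sqrt N(\bar X_j-\theta_j)/\sigma_j$ is asymptotically standard normal along every sequence of columns $j=j_N$. Some uniformity of this kind is needed even for a single $t$-test (Bahadur and Savage, 1956; Romano, 2004).

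\begin{theorem}\label{thm:main}
Let $\alpha^*=2\Phi(-1)\approx0.3173$, and consider Procedure \ref{proc} with the $t$-tests (\ref{eq:t}).
\begin{itemize}
\item[(i)] If $0<\alpha\le\alpha^*$, then Assumption \ref{as:lind} implies $\limsup_{N\to\infty}\mathrm{mdFWER}\le\alpha$.
\item[(ii)] If $\alpha^*<\alpha<1$, there is a sequence of distributions satisfying Assumption \ref{as:lind} for which $\mathrm{mdFWER}\to1$. Its columns are independent, and each $(X_{1j}-\theta_j)/\sigma_j$ equals $\pm1$ with probability $1/2$.
\end{itemize}
\end{theorem}

\begin{corollary}\label{cor}
Fix $0<\alpha\le\alpha^*$, $\delta>0$ and $B\ge1$. Let $\mathcal{P}_n$ consist of all distributions on $\mathbb{R}^n$ with positive finite marginal variances such that $\E|X_{1j}-\theta_j|^{2+\delta}\le B\sigma_j^{2+\delta}$ for every $j$. For random samples of size $N$,
\[
\lim_{N\to\infty}\ \sup_{n\ge1}\ \sup_{P\in\mathcal{P}_n}\mathrm{mdFWER}=\alpha .
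\]
\end{corollary}

The main step is to show that, however many hypotheses there are, a bounded number of them account for nearly all of the error probability. Write $\mu_j=\sqrt N\theta_j/\sigma_j$.

\begin{proposition}\label{prop}
Suppose that Assumption \ref{as:lind} holds, that $\alpha\le\alpha^*$, and that all $\theta_j\ge0$. For every $\epsilon>0$ there are finite constants $\kappa$ and $M$, and nonrandom sets $\cK_N$ of at most $\kappa$ columns, such that $\mu_j<M$ for $j\in\cK_N$ and
\[
\limsup_{N\to\infty}\Pr(\cE,\ J\notin\cK_N)\le\epsilon .
\]
\end{proposition}

When the critical value is at least one, deleting a single subject cannot reverse the sign of a significant sample mean. On $\cE$, the index $J$ can therefore be recovered from any $N-1$ rows. This explains the threshold $\alpha^*$. It also lets us use leave-one-out exchangeability arguments of the kind familiar in learning theory (see Bousquet and Elisseeff, 2002). We go on to show that $J$ can usually be recovered after a whole block of rows is deleted. The inequality of Loomis and Whitney (1949), in the version for product measures of Finner (1992), then prevents $J$ from being spread over many values.

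After this reduction, the central limit theorem in fixed dimension applies. The limit is bounded by the following consequence of Lemma \ref{lem:line}, which we use only as a tool.

\begin{lemma}\label{lem:normal}
If $(Z_1,\ldots,Z_d)$ is jointly normal with unit variances and nonnegative means, and $c>0$, then
\[
\sum_{j=1}^d\Pr(Z_1>c,\ldots,Z_{j-1}>c,\ Z_j<-c)\le2\Phi(-c).
\]
\end{lemma}

\begin{remark}\rm
Studentization is essential in Theorem \ref{thm:main}(i), so the theorem cannot be obtained from marginal normal approximation alone. Let all entries of $X$ be independent, equal to $-N^2$ with probability $e^{-N}$, and otherwise equally likely to be $1$ or $2$. Then $\theta_j\to3/2$, $\sigma_j\to1/2$, and the fourth moments are bounded, so Assumption \ref{as:lind} holds. Consider the $z$-tests based on $\sqrt N\bar X_j/\sigma_j$ with the true $\sigma_j$, at any fixed level. For large $N$, they give $D_j=-1$ if column $j$ contains $-N^2$ and $D_j=1$ otherwise. With $n=\lceil e^N\rceil$, the mdFWER is $1-(1-e^{-N})^{Nn}\to1$.
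\end{remark}

\begin{remark}\rm
The fixed order is essential too. In the example used for Theorem \ref{thm:main}(ii), all means are positive, but with probability tending to one some column is constant and negative. Its $t$-test rejects at every level. Hence the directional Bonferroni and Holm procedures based on $t$-tests have mdFWER tending to one for every $\alpha$, although Assumption \ref{as:lind} holds.
\end{remark}

\section{Conclusions}

For sign tests and $t$-tests on a common sample, directional claims can be added to the conventional fixed sequence procedure without lowering its critical constants and without assumptions on the dependence between variables. The guarantee holds in finite samples for sign tests, and for $t$-tests under left-spherical errors. For $t$-tests under general distributions it is asymptotic, and it is uniform in the number of hypotheses.

These results use the form of the tests. They do not cover every statistic with monotone likelihood ratio, and they are consistent with the optimality of the constants $\alpha/2^{j-1}$ in the more abstract setting of GGR. We have not obtained a rate of convergence in Corollary \ref{cor}. It would be useful to know whether the excess over $\alpha$ is $O(N^{-1/2})$ when the standardized third absolute moments are bounded.

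\section{Proofs}

\noindent{\sc Proof of Lemma \ref{lem:reduce}.}
Negating a column does not change whether an error occurs, so we may take all $\theta_j\ge0$. If all are positive, the error event is $\cE$. Otherwise let $j_0$ be the first index with $\theta_{j_0}=0$. The procedure cannot pass $j_0$ without an error, so the error event is
\[
\cE_1\cup\cdots\cup\cE_{j_0}\cup\{D_1=\cdots=D_{j_0}=1\}.
\]
Delete the columns after $j_0$ and append the negative of column $j_0$. The new column has parameter zero, and the last event in the union becomes $\cE_{j_0+1}$. ~\qed

\medskip

The next two proofs use the elementary inequality
\begin{equation}\label{eq:xyz}
x+z-y\ge xz/y\qquad\text{for }0<x\le y\le z,
\end{equation}
in which the difference of the two sides is $(y-x)(z-y)/y$.

\medskip

\noindent{\sc Proof of Theorem \ref{thm:sign}.}
If $H_1$ is true, an error occurs exactly when $D_1\ne0$, which gives the equality. For the bound, assume by Lemma \ref{lem:reduce} that all $\theta_j\ge0$. Put
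\[
q=\lfloor(N-1)/2\rfloor,\qquad N'=2q+1,\qquad \delta=N-N'\in\{0,1\},\qquad r=q-k\ge0 .
\]
Let $C_l'$ count the positive entries of column $l$ in the first $N'$ rows. The events
\[
\cF_j=\{C_l'>q\text{ for all }l<j,\ C_j'\le q\}
\]
are disjoint, so it suffices to prove $\Pr(\cE_j)\le\alpha_k\Pr(\cF_j)$. Fix $j$ and write $C=C_j$, $C'=C_j'$ and $p=\theta_j+1/2$. We may assume $p<1$, since otherwise $\Pr(\cE_j)=0$.

We first show that
\begin{equation}\label{eq:couple}
\Pr(\cF_j\mid C'=b)\ge\Pr(\cE_j\mid C=a)\quad\text{if }0\le a\le k,\ \ \max(a-\delta,0)\le b\le a+r.
\end{equation}
Let $P^+$ and $P^-$ be the conditional laws of a row given that its $j$th entry is positive or negative. The event $\cE_j$ is symmetric in the $N$ rows. Hence the right side of (\ref{eq:couple}) is its probability for independent rows, $a$ of them drawn from $P^+$ and $N-a$ from $P^-$. The left side has the same description, with $b$ and $N'-b$ rows.

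Start from the first of these samples. If $b\ge a$, delete $\delta$ of the $P^-$ rows and replace $b-a$ other $P^-$ rows by fresh draws from $P^+$. If $b=a-1$, so that $\delta=1$, delete one $P^+$ row. Either operation produces the second sample and removes at most $\delta+r$ original rows. If the first sample was in $\cE_j$, every column $l<j$ keeps at least $N-k-\delta-r=q+1$ positive entries. Column $j$ now has $b\le q$ positive entries. Thus the second sample is in $\cF_j$, which proves (\ref{eq:couple}).

For $u\in(0,1)$, define
\[
A=\{a:\Pr(\cE_j\mid C=a)>u\},\qquad B=\{b:\Pr(\cF_j\mid C'=b)>u\}.
\]
It is enough to show that $\Pr(C\in A)\le\alpha_k\Pr(C'\in B)$, and then to integrate over $u$. Suppose $A$ is nonempty, let $a\le k$ be its largest element, and set
\[
x=\Pr(C\in A),\qquad y=\Pr(C\le a),\qquad z=\Pr(C'\le a+r).
\]
Since $C-\delta\le C'\le C$, (\ref{eq:couple}) shows that the disjoint events $\{C\in A\}$ and $\{C>a,\ C'\le a+r\}$ are both contained in $\{C'\in B\}$. By (\ref{eq:xyz}),
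\[
\Pr(C'\in B)\ge x+z-y\ge xz/y .
\]

It remains to prove $y/z\le\alpha_k$. Let $G$ be the binomial distribution function of $C'$, and let $\Delta=C-C'$, which is independent of $C'$. Then $y/z=\E[G(a-\Delta)/G(a+r)]$. This is nondecreasing in $a$ because $G$ is log-concave on the integers. Therefore
\[
\frac yz\le\frac{\Pr(C\le k)}{\Pr(C'\le q)}=\Pr(C'+\Delta\le k\mid C'\le q).
\]
The law of $\Delta$ is stochastically nondecreasing in $p$. So is the law of $C'$ given $C'\le q$, as it has monotone likelihood ratio. The last probability is thus largest at $p=1/2$, where it equals $(\alpha_k/2)/(1/2)=\alpha_k$. ~\qed

\medskip

\noindent{\sc Proof of Lemma \ref{lem:line}.}
Assume $x=\Pr(W\in A)>0$. Put $a=\sup A\le b$, $y=G(a)$ and $z=G(a+\gamma)$. The set $B$ contains the disjoint sets $A$ and $(a,a+\gamma)$, so $\Pr(W\in B)\ge x+z-y\ge xz/y$. A log-concave density has a log-concave distribution function, and hence $y/z\le G(b)/G(b+\gamma)$. ~\qed

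\medskip

\noindent{\sc Proof of Theorem \ref{thm:sphere}.}
The $t$-test has size $\alpha$ under spherical errors, which gives the equality. For the bound, assume by Lemma \ref{lem:reduce} that all $\theta_j\ge0$. With $e=N^{-1/2}(1,\ldots,1)^{\top}$ and $\lambda_j=\sqrt N\theta_j$, the columns are
\begin{equation}\label{eq:canon}
X_j=\lambda_je+\Xi_j,\qquad\lambda_j\ge0 .
\end{equation}
Define $\beta\in(0,\pi/2)$ by $\cot\beta=t_N/\sqrt{N-1}$. Then $D_j=\pm1$ exactly when $X_j$ is nonzero and makes an angle smaller than $\beta$ with $\pm e$.

The angle between a uniform unit vector in $\mathbb{R}^N$ and a fixed vector has density proportional to $\sin^{N-2}\phi$ on $(0,\pi)$. This density is log-concave. Its distribution function $G$ satisfies $G(\beta)=\alpha/2$ and $G(\pi/2)=1/2$. Put $\gamma=\pi/2-\beta$.

Replace $\Xi$ by $\Gamma\Xi$, where $\Gamma$ is an independent, uniformly distributed orthogonal matrix. This does not change the law of $X$. Condition on $\Xi$, and call its columns $v_j$ and their lengths $r_j>0$. The vector $u=\Gamma^{\top}e$ is uniform on the unit sphere, and $\Gamma^{\top}X_j=\lambda_ju+v_j$. Let $\phi_j\in[0,\pi]$ be the angle between $u$ and $-v_j$. The component of $\lambda_ju+v_j$ along $u$ is $\lambda_j-r_j\cos\phi_j$, and its orthogonal component has length $r_j\sin\phi_j$. Consequently,
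\begin{align*}
D_j=1&\iff r_j\sin(\beta+\phi_j)<\lambda_j\sin\beta,\\
D_j=-1&\iff r_j\sin(\beta-\phi_j)>\lambda_j\sin\beta .
\end{align*}

If $\lambda_j\ge r_j$, then $D_j=-1$ is impossible. Deleting all such columns can only enlarge $\cE$, and the set deleted is fixed under our conditioning. For each remaining column, define $\eta_j\in[0,\beta)$ by $\sin\eta_j=(\lambda_j/r_j)\sin\beta$, and let $b_j=\beta-\eta_j\in(0,\beta]$. The two conditions become
\[
D_j=1\iff\phi_j>b_j+2\gamma,\qquad D_j=-1\iff\phi_j<b_j .
\]
Consider the disjoint events
\[
\cF_j=\{\phi_l>b_l+\gamma\text{ for all }l<j,\ \phi_j<b_j+\gamma\}.
\]

Fix $j$ and write $u=-(\cos\phi_j)v_j/r_j+(\sin\phi_j)\omega$, where $\omega$ is a unit vector orthogonal to $v_j$ and independent of $\phi_j$. Given $\omega$, let $A$ and $B$ be the sets of values of $\phi_j$ for which $\cE_j$ and $\cF_j$ occur. Then $A\subset[0,\beta]$. Increasing $\phi_j\in A$ by $s\in[0,\gamma]$ moves $u$ through the angle $s$, and so changes every $\phi_l$ by at most $\gamma$. Hence $A+[0,\gamma]\subset B$. Lemma \ref{lem:line}, integrated over $\omega$, gives
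\[
\Pr(\cE_j\mid\Xi)\le\frac{G(\beta)}{G(\pi/2)}\Pr(\cF_j\mid\Xi)=\alpha\Pr(\cF_j\mid\Xi).
\]
Sum over $j$ and integrate over $\Xi$. ~\qed

\medskip

\noindent{\sc Proof of Lemma \ref{lem:normal}.}
The events $\cF_j=\{Z_1>0,\ldots,Z_{j-1}>0,\ Z_j<0\}$ are disjoint. Fix $j$, let $W=Z_j-\E Z_j$, and condition on the variables $Z_l-\mathrm{Cov}(Z_l,Z_j)W$, $l=1,\ldots,d$, which are jointly independent of $W$. The $j$th event in the sum requires $W<-c$. Increasing $W$ by $s\in[0,c]$ changes each $Z_l$ by at most $c$, and therefore carries that event into $\cF_j$. By Lemma \ref{lem:line} with $b=-c$ and $\gamma=c$, the $j$th term is at most $2\Phi(-c)\Pr(\cF_j)$. Now sum over $j$. ~\qed

\bigskip

\noindent{\sc Proof of Proposition \ref{prop}.}
Besides the Lindeberg central limit theorem, we use two published inequalities.
\begin{itemize}
\item[(H)] (Hoeffding, 1963, Theorem 4.) For a sample of given size from a finite population, the expectation of a continuous convex function of the sample sum is no larger under sampling without replacement than under sampling with replacement.
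\item[(LW)] (Loomis and Whitney, 1949; Finner, 1992.) Let $U_1,\ldots,U_K$ be independent random elements, $K\ge2$. If the event $A_l$ is determined by $(U_m)_{m\ne l}$ for each $l$, then $\Pr(\bigcap_lA_l)^{K-1}\le\prod_l\Pr(A_l)$.
\end{itemize}

Rescale the data by writing
\[
Y_{ij}=\frac{X_{ij}}{\sigma_j\sqrt N}=\frac{\mu_j}N+\xi_{ij},\qquad S_j=\sum_{i=1}^NY_{ij},\qquad Q_j=\sum_{i=1}^NY_{ij}^2 .
\]
Then $\E\xi_{ij}=0$, $\E\xi_{ij}^2=1/N$, and $N\E[\xi_{ij}^21\{|\xi_{ij}|>b\}]\le L_N(b)$ for $b>0$. Squaring in (\ref{eq:t}) gives the usual self-normalized form of the $t$-test (Efron, 1969):
\begin{equation}\label{eq:self}
D_j=\pm1\iff\pm S_j>c_N\sqrt{Q_j},\qquad c_N=t_N\sqrt{\frac N{N-1+t_N^2}} .
\end{equation}
Here $c_N\to c=\Phi^{-1}(1-\alpha/2)$. Since $\alpha\le\alpha^*$, we have $t_N\ge c\ge1$, and so $c_N\ge1$ for every $N$.

We prove three lemmas. The first shows that column $J$, although selected by the data, has no large centered entries and has a sum of squares that is not too small.

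\begin{lemma}\label{lem:loo}
For all $b>0$ and $\eta>0$,
\begin{align}
&\E\Big[1_{\cE}\sum_{i=1}^N\xi_{iJ}^2\Big]\le1,\label{eq:loo1}\\
&\Pr\big(\cE,\ \max_i|\xi_{iJ}|>b\big)\le L_N(b)/b^2,\label{eq:loo2}\\
&\limsup_{N\to\infty}\Pr(\cE,\ Q_J\le\eta)\le2\eta .\label{eq:loo3}
\end{align}
\end{lemma}

\noindent{\sc Proof of Lemma \ref{lem:loo}.}
If $D_j\ne0$, then $|S_j|>\sqrt{Q_j}\ge|Y_{ij}|$, so $S_j-Y_{ij}$ has the sign of $D_j$. Thus, on $\cE$,
\begin{equation}\label{eq:recover}
J=\min\{j:S_j-Y_{ij}<0\}\qquad\text{for every row }i .
\end{equation}
The right side, taken to be $1$ when the set is empty, is independent of row $i$. For any nonnegative Borel function $g$, it follows that
\[
\E[1_{\cE}\,g(\xi_{iJ})]\le\max_j\E g(\xi_{1j}).
\]
Summing over $i$, with $g(x)=x^2$ and with $g(x)=1\{|x|>b\}$, proves (\ref{eq:loo1}) and (\ref{eq:loo2}).

For (\ref{eq:loo3}), add an independent row $N+1$, scaled like the others. For $i=1,\ldots,N+1$, let $A_i$ be the event that the $N$ rows other than row $i$ form a sample in $\cE\cap\{Q_J\le\eta\}$. On $A_i$, let $J_i$ be the value of $J$ for that sample. Any two of these samples share $N-1$ rows, so (\ref{eq:recover}) gives $J_i=J_{i'}$ on $A_i\cap A_{i'}$. Therefore
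\[
\sum_{i=1}^{N+1}1_{A_i}\min(Y_{iJ_i}^2,\eta)\le2\eta .
\]
Indeed, if some $A_i$ occurs, its own term is at most $\eta$. All other nonzero terms come from the same column, and they total at most $\eta$ by the definition of $A_i$. Since $A_i$ and $J_i$ do not depend on row $i$, taking expectations yields
\begin{equation}\label{eq:addone}
\Pr(\cE,\ Q_J\le\eta)\cdot(N+1)\min_j\E\min(Y_{1j}^2,\eta)\le2\eta .
\end{equation}

Put $a=\sqrt\eta/2$. Suppose first that $\mu_j/N\le a$. Then $Y_{1j}^2\le\eta$ when $|\xi_{1j}|\le a$, and $Y_{1j}^2\le4\xi_{1j}^2$ otherwise. As $\E Y_{1j}^2\ge1/N$, we get
\[
\E\min(Y_{1j}^2,\eta)\ge\{1-4L_N(a)\}/N .
\]
If instead $\mu_j/N>a$, Chebyshev's inequality gives
\[
\E\min(Y_{1j}^2,\eta)\ge(a^2/4)\Pr(|\xi_{1j}|\le a/2)\ge a^2/4-1/N .
\]
So the factor multiplying the probability in (\ref{eq:addone}) has limit inferior at least one. ~\qed

\medskip

We next delete a block of rows. Fix $h\in(0,1)$ and let $\cE^h=\cE\cap\{Q_J>2h^2\}$. Let $\cJ$ be a nonrandom set of columns, and let $I$ be a nonrandom set of rows with $0<\rho=|I|/N\le1/4$. Write $S_j^I$ and $Q_j^I$ for the sums $S_j$ and $Q_j$ restricted to $I$, and define
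\[
J_I=\min\{j\in\cJ:\ S_j-S_j^I<0,\ Q_j-Q_j^I\ge h^2\},
\]
with $\min\emptyset=\infty$. This index is independent of the rows in $I$. On $\cE$, put $w_i=Y_{iJ}/\sqrt{Q_J}$, so that $\sum_iw_i<-1$ and $\sum_iw_i^2=1$. Define two exceptional events,
\begin{align*}
\cB_I&=\cE\cap\Big\{\sum_{i\in I}w_i\le\sum_{i=1}^Nw_i\ \text{ or }\ \sum_{i\in I}w_i^2>\tfrac12\Big\},\\
\cB_I'&=\{J_I<\infty,\ S_{J_I}^I>h\}.
\end{align*}
Let $\mathcal{S}$ be the $\sigma$-field generated by the unordered collection of rows. The event $\cE$, and on it the variables $J$, $S_J$, $Q_J$ and $\max_i|w_i|$, are $\mathcal{S}$-measurable. Given $\mathcal{S}$, the rows in $I$ are a simple random sample from the $N$ rows.

\begin{lemma}\label{lem:block}
On $\cE^h\cap\{J\in\cJ\}$, we have $J_I=J$ unless $\cB_I$ or $\cB_I'$ occurs. Moreover, on $\cE$,
\begin{equation}\label{eq:block}
\Pr(\cB_I\mid\mathcal{S})\le\min\big\{6\rho,\ 48\rho^2+80\rho\max_iw_i^2\big\}.
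\end{equation}
\end{lemma}

\noindent{\sc Proof of Lemma \ref{lem:block}.}
Suppose that $\cE^h\cap\{J\in\cJ\}$ occurs and $\cB_I$ does not. Then $S_J-S_J^I<0$ and $Q_J-Q_J^I\ge Q_J/2>h^2$, so $J_I\le J$. If $\cB_I'$ does not occur either, the index $j=J_I$ satisfies
\[
S_j<S_j^I\le h\le\sqrt{Q_j}\le c_N\sqrt{Q_j}.
\]
Hence $D_j\ne1$, which forces $J_I\ge J$.

For (\ref{eq:block}), work conditionally on $\mathcal{S}$. Let
\[
b=\max_i|w_i|,\qquad V=\sum_{i\in I}w_i-\rho\sum_{i=1}^Nw_i,\qquad V'=\sum_{i\in I}w_i^2 .
\]
The event $\cB_I$ implies $|V|>1/2$ or $V'>1/2$. A single centered draw from $w_1,\ldots,w_N$ has variance at most $1/N$ and absolute value at most $2b$. A single draw from $w_1^2,\ldots,w_N^2$ has mean $1/N$ and variance at most $b^2/N$. Thus $\E V'=\rho$, and (H) gives
\[
\E V^2\le\rho,\qquad\E V^4\le3\rho^2+4b^2\rho,\qquad\mathrm{Var}(V')\le b^2\rho .
\]
Markov's inequality for $V^2$ and $V'$ gives the bound $4\rho+2\rho$. Markov's inequality for $V^4$ and $(V'-\rho)^2$, with $\rho\le1/4$, gives the bound $16(3\rho^2+4b^2\rho)+16b^2\rho$. ~\qed

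\medskip

The third lemma shows that the columns with large standardized means contribute little in total, however many of them there are.

\begin{lemma}\label{lem:large}
For every $N$ and every $M\ge1$, $\Pr(\cE^h,\ \mu_J\ge M)\le134/(hM)$.
\end{lemma}

\noindent{\sc Proof of Lemma \ref{lem:large}.}
Take $\cJ=\{j:M\le\mu_j<2M\}$. We prove
\begin{equation}\label{eq:dyadic}
\Pr(\cE^h,\ J\in\cJ)\le67/(hM).
\end{equation}
The lemma follows by summing this bound over $M,2M,4M,\ldots$.

\smallskip
\noindent\textbf{Case I: $M>Nh/4$.} On $\cE\cap\{J\in\cJ\}$ we have $\sum_i\xi_{iJ}=S_J-\mu_J<-M$, and so $\sum_i\xi_{iJ}^2>M^2/N$. By (\ref{eq:loo1}), this event has probability at most $N/M^2<4/(hM)$.

\smallskip
\noindent\textbf{Case II: $M\le Nh/4$.} Choose $I$ of size $\lfloor Nh/(4M)\rfloor\ge1$, so that
\[
h/(8M)\le\rho\le h/(4M).
\]
For a fixed $j\in\cJ$, the sum $S_j^I$ has variance $\rho$ and mean $\rho\mu_j\in[\rho M,h/2]$. Since $J_I$ is independent of the rows in $I$, Chebyshev's inequality gives
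\begin{equation}\label{eq:fresh}
\Pr(\cB_I')\le\frac{4\rho}{h^2},\qquad
\Pr\Big(J_I<\infty,\ S_{J_I}^I<\frac{\rho M}2\Big)\le\frac4{\rho M^2}.
\end{equation}
On the other hand, on $\cE$ and given $\mathcal{S}$, the sum $S_J^I$ has mean $\rho S_J<0$. By (H), its conditional variance is at most $\rho\sum_i\xi_{iJ}^2$. Chebyshev's inequality and (\ref{eq:loo1}) give
\begin{equation}\label{eq:selected}
\Pr\Big(\cE,\ S_J^I\ge\frac{\rho M}2\Big)\le\frac4{\rho M^2}.
\end{equation}
If $\cE$ occurs and $J_I=J$, then either the second event in (\ref{eq:fresh}) or the event in (\ref{eq:selected}) occurs. By Lemma \ref{lem:block},
\[
\Pr(\cE^h,\ J\in\cJ)\le6\rho+\frac{4\rho}{h^2}+\frac8{\rho M^2}\le\frac{3h}{2M}+\frac1{hM}+\frac{64}{hM},
\]
which implies (\ref{eq:dyadic}). ~\qed

\medskip

We now complete the proof of Proposition \ref{prop}. Fix $M\ge1$ and an integer $K\ge\max(5,2M/h)$, and take $\cJ=\{j:\mu_j<M\}$. Partition the rows into blocks $I_1,\ldots,I_K$ whose sizes differ by at most one. Each block has $\rho\to1/K$, so Lemma \ref{lem:block} applies to it for large $N$.

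On $\cE^h\cap\{J\in\cJ\}$ we have $|w_i|\le(M/N+|\xi_{iJ}|)/h$. By (\ref{eq:loo2}), for every $b>0$ the probability that this event occurs with $\max_i|w_i|>b$ tends to zero. Using the second bound in (\ref{eq:block}) and letting $b\downarrow0$, we obtain for each block $I$
\[
\limsup_{N\to\infty}\Pr(\cE^h,\ J\in\cJ,\ \cB_I)\le48/K^2 .
\]
Next, independence of $J_I$ from the rows in $I$ gives
\[
\Pr(\cB_I')\le\max_j\Pr\Big(\sum_{i\in I}\xi_{ij}>h-\rho M\Big).
\]
Along any sequence of columns, $\sum_{i\in I}\xi_{ij}$ converges in law to $N(0,1/K)$ by the Lindeberg theorem. Since $M/K\le h/2$, we get $\limsup_N\Pr(\cB_I')\le\Phi(-h\sqrt K/2)$. Summing over the blocks,
\begin{equation}\label{eq:allblocks}
\limsup_{N\to\infty}\Pr(\cE^h,\ J\in\cJ,\ J_{I_l}\ne J\text{ for some }l)\le\frac{48}K+K\Phi\Big(-\frac{h\sqrt K}2\Big).
\end{equation}

For $j\in\cJ$, let $\cG_j=\{J_{I_1}=\cdots=J_{I_K}=j\}$. The event $\{J_{I_l}=j\}$ does not depend on block $l$. By (LW) and the arithmetic--geometric mean inequality,
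\[
\Pr(\cG_j)^{1-1/K}\le\prod_{l=1}^K\Pr(J_{I_l}=j)^{1/K}\le\frac1K\sum_{l=1}^K\Pr(J_{I_l}=j).
\]
It follows that $\sum_{j\in\cJ}\Pr(\cG_j)^{1-1/K}\le1$. For an integer $\kappa\ge1$, define
\[
\cK_N=\{j\in\cJ:\Pr(\cG_j)\ge1/\kappa\}.
\]
The events $\cG_j$ are disjoint, so $|\cK_N|\le\kappa$. Also,
\begin{equation}\label{eq:small}
\sum_{j\in\cJ\setminus\cK_N}\Pr(\cG_j)\le\kappa^{-1/K}\sum_{j\in\cJ}\Pr(\cG_j)^{1-1/K}\le\kappa^{-1/K}.
\end{equation}

Suppose that $\cE$ occurs and $J\notin\cK_N$. Then one of four things happens: $Q_J\le2h^2$; or $\cE^h$ occurs with $\mu_J\ge M$; or the event in (\ref{eq:allblocks}) occurs; or $\cG_j$ occurs for some $j\in\cJ\setminus\cK_N$. By (\ref{eq:loo3}), Lemma \ref{lem:large}, (\ref{eq:allblocks}) and (\ref{eq:small}),
\[
\limsup_{N\to\infty}\Pr(\cE,\ J\notin\cK_N)\le4h^2+\frac{134}{hM}+\frac{48}K+K\Phi\Big(-\frac{h\sqrt K}2\Big)+\kappa^{-1/K}.
\]
Choosing $h$, $M$, $K$ and $\kappa$ in this order makes the right side at most $\epsilon$. ~\qed

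\bigskip

\noindent{\sc Proof of Theorem \ref{thm:main}}(i).
The operations in Lemma \ref{lem:reduce} do not increase $L_N$. We may therefore assume that all $\theta_j\ge0$, and bound $\Pr(\cE)$. Fix $\epsilon>0$ and take $\cK_N$ from Proposition \ref{prop}. Let $\cE'$ be defined like $\cE$, but using only the columns in $\cK_N$, in their original order. Then $\cE\cap\{J\in\cK_N\}\subset\cE'$.

Pass to a subsequence along which $\Pr(\cE)$ tends to its limit superior. Refine it so that $|\cK_N|$ is a constant $d$, and so that the vector $(\mu_j)_{j\in\cK_N}$ and the correlation matrix of these $d$ columns converge. If $d=0$, then $\cE'$ is empty. Otherwise, in the fixed dimension $d$, the Lindeberg conditions for the coordinates imply the Lindeberg condition for the vector. Hence $(S_j)_{j\in\cK_N}$ converges in law to a normal vector $Z$, possibly singular, with unit variances and nonnegative means.

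The Lindeberg condition also gives $\sum_i\xi_{ij}^2\to1$ in probability for each of these columns. As their $\mu_j$ are bounded, $Q_j\to1$ in probability. No coordinate of $Z$ has an atom at $\pm c$. By (\ref{eq:self}), $\Pr(\cE')$ therefore converges to the sum in Lemma \ref{lem:normal}, which is at most $2\Phi(-c)=\alpha$. Thus $\limsup_N\Pr(\cE)\le\alpha+\epsilon$, and $\epsilon$ was arbitrary.

\smallskip

\noindent(ii). The identity (\ref{eq:self}) holds at every level, and now $c_N\to c<1$. Let $n=4^N$, and let all entries of $X$ be independent and equally likely to be $1$ or $-N^{-2}$. Every $\theta_j$ is positive. The standardized entries are $\pm1$, so Assumption \ref{as:lind} holds. If column $j$ contains $m\ge1$ ones, then
\[
\frac{S_j}{\sqrt{Q_j}}\ge\frac{m-N^{-1}}{\sqrt{m+N^{-3}}}\ge\frac{1-N^{-1}}{\sqrt{1+N^{-3}}}>c_N
\]
for large $N$, and so $D_j=1$. If it contains no ones, then $S_j/\sqrt{Q_j}=-\sqrt N$ and $D_j=-1$. The procedure therefore never accepts, and it makes an error exactly when some column contains no ones. Hence
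\[
\mathrm{mdFWER}=1-(1-2^{-N})^{4^N}\longrightarrow1. \quad\qed
\]

\medskip

\noindent{\sc Proof of Corollary \ref{cor}.}
Any sequence of distributions from $\bigcup_n\mathcal{P}_n$ has $L_N(\epsilon)\le B(\epsilon\sqrt N)^{-\delta}$. Apply Theorem \ref{thm:main}(i) to a sequence whose mdFWER is within $1/N$ of the supremum. This bounds the limit superior by $\alpha$. For the reverse bound, take $n=1$ and $X_{11}=\pm1$ with equal probabilities. The mdFWER is then the size of the $t$-test, which tends to $\alpha$. ~\qed

\end{document}
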